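\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\flatten}[2]{({#1})^{#2}}

\title{The Time Complexity of Learning a Variable--Width Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

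\begin{document}
\maketitle

\begin{abstract}
A distribution over $[0,1)$ whose density has $k$ constant pieces can be learned to total variation distance $\eps$, with failure probability $\beta$, from $n=\Theta((k+\log(1/\beta))/\eps^2)$ draws. The fastest known learners take the time needed to sort these draws. We ask how much of the sorting is necessary, and show that on a real RAM the time complexity of the problem is $\Theta(n\log k)$.

The main part of this result is an unconditional lower bound. It holds for randomized algorithms that use $+,-,\times,\div$ and comparisons, even if they know the bins, take extra draws, and output any number of pieces. It follows from a simulation theorem: for a suitable family of histograms, a computation of length $T$ can be reproduced from the bins of the draws together with the exact positions of only $O(T/\log k)$ of them. The same theorem gives an $\Omega((k/\eps^2)\log k)$ time bound for learning mixtures of $k$ univariate Gaussians by piecewise polynomials. The matching algorithm for histograms uses $O(n)$ draws, outputs $O(k)$ pieces, and is agnostic with approximation factor arbitrarily close to $2$. For every fixed $k$ it runs in linear time.
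\end{abstract}

\section{Introduction}

Once the sample size of an estimation problem is known, a second question remains: \emph{how many operations must be spent on each observation?} The best possible answer is a constant. For many problems the known algorithms come within a logarithmic factor of this, and the only known lower bound is the time needed to read the sample. In this paper we close that gap for histograms.

A distribution over $[0,1)$ is \emph{$k$-flat} if its density is constant on each of $k$ intervals that partition $[0,1)$. For a density $p$, let $\opt_k(p)$ be the infimum of the total variation distance $\dtv(p,q)$ over $k$-flat distributions $q$. Throughout, logarithms are to base $2$, $\eps$ is the accuracy, $\beta$ is the failure probability, and
\[
n:=\frac{k+\log(1/\beta)}{\eps^2}.
\]
Up to a constant factor, $n$ is the number of draws needed to learn a $k$-flat distribution.

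Chan, Diakonikolas, Servedio and Sun~\cite{CDSS14b} achieved error $O(\opt_k(p))+\eps$ in time $\tilde O(n)$, which is optimal up to logarithmic factors. Acharya, Diakonikolas, Li and Schmidt~\cite{ADLS17} reduced the sample size to $O(n)$ and the total time to that of sorting the sample, namely $O(n\log n)$. A histogram, however, is a coarse and approximate summary, and it is not obvious that computing one involves anything like sorting. This suggests the following question:

\begin{quote}
\emph{Can a variable-width histogram be learned with a constant number of operations per draw? If it cannot, what is the true cost per draw?}
\end{quote}

We show that the cost is $\Theta(\log k)$. Our model is the real RAM, in which the histogram algorithms just cited run. Taking a draw, performing one of $+,-,\times,\div$, comparing two numbers and writing an output number each take one step. Randomization and indirect addressing are allowed, but real numbers cannot be rounded to integers. A learner outputs a histogram by listing its breakpoints and heights from left to right.

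\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $\eps_0>0$ such that the following hold for all $k\ge2$, $0<\eps\le\eps_0$ and $0<\beta\le1/3$.
\begin{enumerate}
\item Any algorithm that, for every $k$-flat $p$, outputs with probability at least $1-\beta$ a histogram $h$ with $\dtv(h,p)\le\eps$ has running time $\Omega(n\log k)$.
\item For every constant $\rho>0$ there is an algorithm that takes $O(n)$ draws from an arbitrary density $p$, runs in time $O(n\log k)$, and outputs an $O(k)$-flat distribution $h$ that with probability at least $1-\beta$ satisfies $\dtv(h,p)\le(2+\rho)\opt_k(p)+\eps$.
\end{enumerate}
\end{theorem}

Thus sorting time is optimal when $k=n^{\Omega(1)}$, it can be beaten when $k=n^{o(1)}$, and linear time is possible exactly when $k$ is bounded. The lower bound places no limit on the number of draws or output pieces. It holds even when the partition on which $p$ is flat is known in advance; see Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. We know of no earlier unconditional lower bound in this model that separates the time complexity of density estimation from its sample complexity.

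It is tempting to argue that every draw must be placed in its bin, at a cost of $\log k$. But arithmetic can process many draws together. Suppose that $p$ is supported on $k$ known points $a_1,\dots,a_k$. For all but countably many $t>1$, the numbers $1/(t-a_j)$ are linearly independent over $\mathbb{Q}$. The single number $\sum_{i\le n}1/(t-x_i)$ then determines all $k$ counts, and it has at most $2^{n+k}$ possible values. A binary search in a precomputed table recovers the counts, for a total of $O(n)$ steps. Our lower bound allows such tables, so it must use the randomness of the draws \emph{inside} the bins. Counting outputs is also insufficient: for a known partition, $(1/\eps)^{O(k)}$ hypotheses are enough.

Instead we arrange the bins so that each has a \emph{position} and a \emph{scale}, each taking about $\sqrt k$ values. If a polynomial is sensitive to where a draw lies inside its bin, then its logarithmic derivative in that draw reveals the scale of the bin. By the Baur--Strassen theorem, all these derivatives can be computed almost as quickly as the polynomial itself. Finally, a count of sign patterns shows that a short computation cannot reveal the scales of many draws.

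The scales in this construction are very far apart. Against unrestricted algorithms the bins are doubly exponentially narrow, while against algorithms that compute only polynomials of polynomial degree the endpoints have polynomially many bits. We prove no lower bound for bins of equal width, or for machines with a floor function such as the word RAM.

\medskip
\noindent{\bf Applications.}
The simulation theorem behind the lower bound does not depend on the shape of the density inside a bin. We use it to show that learning a mixture of $k$ univariate Gaussians by a piecewise polynomial, which \cite{ADLS17} does in time $\tilde O(k/\eps^2)$, requires time $\Omega((k/\eps^2)\log k)$ (Corollary~\ref{cor:gauss}). We also exhibit two fixed $k$-flat distributions that can be told apart from $O(1/\eps^2)$ draws, but only in time $\Omega(\log(k)/\eps^2)$ (Corollary~\ref{cor:test}).

\medskip
\noindent{\bf Related work.}
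The factor $2$ in Theorem~\ref{thm:main} cannot be lowered~\cite{CDSS14b}. Factors arbitrarily close to $2$ were already attainable in time $O(n\log n)$, even for piecewise polynomials~\cite{HJOR22}, so the new feature of our algorithm is its running time. Its last step is the merging procedure of~\cite{ADLS17}. (The bound $O(n\log(1/\eps))$ stated there does not count the initial sort.) Its earlier steps use fewer draws at finer resolutions, an idea familiar from multilevel Monte Carlo~\cite{Gil08}. Quantile sketches such as~\cite{KLL16} also avoid a full sort, but they are designed for the Kolmogorov distance.

Algebraic lower bounds of order $n\log n$ go back to Strassen~\cite{Str73}, Baur and Strassen~\cite{BS83}, and Ben-Or~\cite{BO83}, and Shamos~\cite{Sha76} studied the cost of computing particular statistics. These results concern prescribed functions of worst-case inputs, whereas a learner may choose its estimator and need only be approximately right on random inputs. Closest to our proof are the lower bounds for randomized trees that recognize arrangements and polyhedra, due to Grigoriev, Karpinski, Meyer auf der Heide and Smolensky~\cite{GKMS96}, Grigoriev and Karpinski~\cite{GK97}, and Grigoriev~\cite{Gri99}. From that work we take the ideas of using inputs at widely separated scales and of bounding the complexity of the product of the tests along a path. The position-and-scale construction and the simulation theorem appear to be new.

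Lower bounds under communication constraints, such as~\cite{BHO20}, apply when each draw is quantized separately, and so do not cover arithmetic that combines draws. Aamand \emph{et al.}~\cite{AAC+24} prove time--sample trade-offs, within a restricted class of data structures, for the different problem of selecting among stored distributions.

\section{Preliminaries}\label{sec:prelims}

All target distributions have densities. For an integrable function or signed measure $g$, we write $g(I)$ for the mass of $I$. If $\calP$ is a partition of $[0,1)$ into intervals, the \emph{flattening} $\flatten{g}{\calP}$ is the function equal to $g(I)/|I|$ on each $I\in\calP$. Let $\|g\|_{\calA_\ell}$ be the supremum of $\sum_{i}|g(I_i)|$ over families of at most $\ell$ disjoint intervals. Clearly $\|g\|_{\calA_\ell}\le\|g\|_1$, and $\|g\|_{\calA_{c\ell}}\le c\|g\|_{\calA_\ell}$ for positive integers $c$.

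\smallskip
\noindent{\bf Computation trees.}
An \emph{algebraic computation tree} has two kinds of internal nodes. A computation node produces a fresh draw, an arbitrary real constant, or the sum, difference, product or quotient of two earlier values. A test node branches on the sign of an earlier value. Each leaf designates some of the values on its path as the output. A \emph{randomized} tree is a distribution over trees.

For fixed $k,\eps,\beta$, a real RAM algorithm with running time $T$ unfolds into a randomized tree of depth $O(T)$, because its integer registers are determined by its coins and the outcomes of its tests. A tree of depth $T$ sees at most $T$ draws, which we call $x_1,\dots,x_T$. If we only need to know which leaf is reached, divisions can be removed by storing numerators and denominators separately. This multiplies the depth by a constant.

In a division-free tree, each test node $v$ tests a polynomial $P_v\in\R[x_1,\dots,x_T]$. We bypass tests of the zero polynomial. At every other test we delete the branch $P_v=0$, which has probability zero. The tree then has at most $2^T$ leaves and at most $2^T$ tests. For a root-to-leaf path $\pi$ put
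\[
P_\pi=\prod_{\text{tests }v\text{ on }\pi}P_v .
\]
The \emph{path degree} of the tree is $\max_\pi\deg P_\pi$.

A \emph{circuit} of size $L$ is a sequence of $L$ gates, each of which is a constant or the sum, difference or product of two inputs or earlier gates. Replacing each test on $\pi$ by a multiplication shows that $P_\pi$ has a circuit of size at most $T+1$, and that the path degree is at most $2^T$.

\smallskip
\noindent{\bf Facts about polynomials.}
We use the following classical results.

\begin{fact}[Baur and Strassen~\cite{BS83}]\label{fact:bs}
If $P$ has a circuit of size $L\ge1$, then one circuit of size $O(L)$ computes $P$ and all its first partial derivatives.
\end{fact}

\begin{fact}[Brudnyi and Ganzburg~\cite{BG73}; Markov]\label{fact:remez}
Let $Q$ be a polynomial of degree at most $D$ in $T$ variables, and let $\|Q\|_\infty=\max_{[1,2]^T}|Q|$. If $E\subseteq[1,2]^T$ has volume $\lambda>0$, then $\|Q\|_\infty\le(4T/\lambda)^D\sup_E|Q|$. Also $\|\partial_iQ\|_\infty\le2D^2\|Q\|_\infty$ for every $i$.
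\end{fact}

\begin{fact}[Milnor~\cite{Mil64}; Warren~\cite{War68}, see also {\cite[Chapter 7]{AB99}}]\label{fact:components}
(i) The solution set in $\R^d$ of a system of polynomial equations of degree at most $2$ has at most $3^d$ connected components.

(ii) Let $F_1,\dots,F_N$ be polynomials on $\R^m$. For $W\subseteq[N]$ let $Z_W$ be the common zero set of $\{F_w\}_{w\in W}$, with $Z_\emptyset=\R^m$. Suppose that for every $W$ the gradients of these polynomials are linearly independent at each point of $Z_W$. Then the number of components of $\{x:\prod_wF_w(x)\ne0\}$ is at most the sum over $W$ of the number of components of $Z_W$.
\end{fact}

These last two bounds combine in a standard way. A \emph{strict sign pattern} of $F_1,\dots,F_N$ is a vector in $\{-,+\}^N$ that is the vector of their signs at some point.

\begin{lemma}\label{lem:signs}
Fix a circuit of size $L$ with $m\ge1$ inputs. Let $N\ge m$, and let each of $F_1,\dots,F_N$ be a polynomial of degree at most $2$ in the inputs and gate values. As functions on $\R^m$, they have at most $3^{m+L}(eN/m)^m$ strict sign patterns.
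\end{lemma}
\begin{proof}
Choose one witness point for each pattern. Replace $F_w$ by $F_w-c_w$, where the $c_w$ are small enough that all witnesses keep their signs. By Sard's theorem we can also arrange that the hypothesis of Fact~\ref{fact:components}(ii) holds. In particular $Z_W$ is empty when $|W|>m$. Introducing one variable per gate makes each $Z_W$ homeomorphic to the solution set in $\R^{m+L}$ of equations of degree at most $2$, so $Z_W$ has at most $3^{m+L}$ components. There are at most $(eN/m)^m$ sets $W$ with $|W|\le m$, and different witnesses lie in different components.
\end{proof}

\section{The algorithm and its analysis}\label{sec:algorithm}

Here we prove part~2 of Theorem~\ref{thm:main}. Implicit constants in this section may depend on $\rho$. It is enough to obtain additive error $O(\eps)$, since we can then rescale $\eps$.

\subsection{Intuition for the algorithm}

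The unknown breakpoints must be located to within probability mass about $\eps/k$, so we work with about $k/\eps$ cells of roughly equal mass. Placing all $n$ draws in these cells would cost $\log(k/\eps)$ each. We place all the draws only in $k$ coarse cells, and then halve the cells repeatedly.

An error made in dividing the mass of a cell between its halves affects an interval only if that interval has an endpoint in the cell. For $k$ intervals, the relevant cells at depth $j$ have total mass $O(2^{-j})$, so the variance of the error is small. We can therefore afford to send only a $2^{-j/2}$ fraction of the draws down to depth $j$. Both the errors and the costs are then summable over $j$. The result is a function with $O(k/\eps)$ pieces that is close to $p$ in $\calA_k$ norm, and it is small enough that merging its pieces is cheap.

\subsection{The algorithm}

\begin{framed}
\noindent{\bf Algorithm {\tt Multilevel-Histogram}}

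\smallskip
\noindent{\bf Input:} parameters $k,\eps,\beta,\rho$; draws from a density $p$ on $[0,1)$.

\noindent{\bf Output:} an $O(k)$-flat distribution $h$.

\smallskip
\noindent Set $\Lambda=k+\lceil\log(1/\beta)\rceil$, $s=\lceil\log(1/\eps)\rceil$, $r=\lceil5(s+1)\Lambda/k\rceil$ and $t=k(1+\lceil4/\rho\rceil)$.
\begin{enumerate}
\item Let $n'=k2^sr$ and take $n'-1$ draws. Cut $[0,1)$ at the draws of rank $r,2r,\dots,n'-r$ to obtain a partition $\calP_s$ into $k2^s$ cells. For $j=s,\dots,1$, obtain $\calP_{j-1}$ by joining the cells of $\calP_j$ in consecutive pairs.

\item Let $n_j=\Lambda\,2^{2s-\lfloor j/2\rfloor}$ for $0\le j\le s$. Take $n_0$ fresh draws, and let $\widehat p_j$ be the empirical distribution of the first $n_j$ of them. Compute $\widehat p_j(I)$ for all $j$ and all $I\in\calP_j$.

\item Form the (possibly signed) function
\[
g=\flatten{\widehat p_0}{\calP_0}+\sum_{j=1}^s\Big(\flatten{\widehat p_j}{\calP_j}-\flatten{\widehat p_j}{\calP_{j-1}}\Big).
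\]

\item Set $\calR=\calP_s$. While $|\calR|\ge4t$, do the following.
\begin{enumerate}
\item Group the intervals of $\calR$ in consecutive pairs, leaving at most one over. For the union $J$ of each pair compute
\[
\err(J)=\max_{\text{intervals }I\subseteq J}\Big|g(I)-\frac{|I|}{|J|}\,g(J)\Big|.
\]
\item Leave the $t$ pairs with the largest values unchanged, and merge every other pair.
\end{enumerate}

\item Let $h_0=\flatten{g}{\calR}$. Output $h=(h_0)_+/\int(h_0)_+$.
\end{enumerate}
\end{framed}

\subsection{Analysis of the algorithm and proof of the upper bound}

The number of draws is $n'-1+n_0=O(\Lambda4^s)=O(n)$. By recursive linear-time selection~\cite{BFPRT73}, Step~1 takes time
\[
O(n'\log(k2^s))=O\big(\Lambda s2^s(\log k+s)\big)=O(n\log k).
\]
In Step~2 we locate each draw in $\calP_0$ by binary search, and then use one comparison for each further level at which the draw is needed. This takes time $O(n_0\log k+\sum_jn_j)=O(n\log k)$. Step~3 is one top-down pass over $O(k2^s)$ cells.

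In Step~4, $\err(J)$ is the maximum minus the minimum of a primitive of $g-g(J)/|J|$ on $J$. Both are attained at endpoints of cells of $\calP_s$, so a round takes time $O(k2^s)$. Each round merges at least half of the pairs, so there are $O(s)$ rounds. The total time is $O(n\log k)$, and $h$ has fewer than $4t=O(k)$ pieces.

We turn to correctness. The main point is that, in $\calA_k$ norm, $g$ is as accurate as the empirical distribution of the whole sample.

\begin{lemma}\label{lem:summary}
With probability at least $1-\beta$ we have $\|g-p\|_{\calA_k}=O(\eps)$.
\end{lemma}
\begin{proof}
Let $\calU_j$ be the family of unions of at most $4k$ cells of $\calP_j$, each specified by the indices of its cells. Then $|\calU_j|\le2^{4k(j+1)}\le e^{3\Lambda(j+1)}$. With $\lambda_j=5\Lambda(j+1)$ this gives
\begin{equation}\label{eq:union}
\sum_{j=0}^s|\calU_j|e^{-\lambda_j}\le\sum_{j\ge0}e^{-2\Lambda(j+1)}\le\beta/3 .
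\end{equation}

We first claim that each $U\in\calU_j$ satisfies
\begin{equation}\label{eq:mass}
p(U)\le16\cdot2^{-j}
\end{equation}
except with probability $e^{-\lambda_j}$. We may assume $j>4$. The draws of Step~1 create $n'$ gaps, whose $p$-masses are distributed as uniform spacings and are therefore exchangeable. The set $U$ consists of at most $w=4\cdot2^{-j}n'$ gaps. Hence \eqref{eq:mass} fails with probability at most $\Pr[\mathrm{Bin}(n'-1,16\cdot2^{-j})<w]$. This binomial has mean at least $2w$, so the Chernoff bound gives $e^{-w/4}\le e^{-\lambda_j}$, as claimed.

Now condition on partitions for which \eqref{eq:mass} always holds, and put $e_j=\widehat p_j-p$. By Bernstein's inequality, each $U\in\calU_j$ satisfies
\begin{equation}\label{eq:dev}
|e_j(U)|\le\zeta_j:=\sqrt{\frac{32\cdot2^{-j}\lambda_j}{n_j}}+\frac{\lambda_j}{n_j}
\end{equation}
except with probability $2e^{-\lambda_j}$. By \eqref{eq:union}, all of \eqref{eq:mass} and \eqref{eq:dev} hold with probability at least $1-\beta$, and we assume that they do. Separating cells by sign, the sum of $|e_j(I)|$ over any set of at most $4k$ cells $I\in\calP_j$ is at most $2\zeta_j$. Since $n_j\ge\Lambda\eps^{-2}2^{-j/2}$ and $\eps\le2^{1-j}$, we have $\zeta_j=O((j+1)2^{-j/4}\eps)$.

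By telescoping,
\[
g-p=\flatten{e_0}{\calP_0}+\sum_{j=1}^s\Delta_j+\big(\flatten{p}{\calP_s}-p\big),
\qquad\text{where }\Delta_j=\flatten{e_j}{\calP_j}-\flatten{e_j}{\calP_{j-1}} .
\]
The first term has $L_1$ norm at most $2\zeta_0$. Fix $k$ disjoint intervals $I_1,\dots,I_k$. The function $\Delta_j$ integrates to zero on every cell of $\calP_{j-1}$. So $\sum_i|\Delta_j(I_i)|$ is at most the integral of $|\Delta_j|$ over those cells of $\calP_{j-1}$ whose interior contains an endpoint of some $I_i$. There are at most $2k$ such cells, and the integral is at most twice the sum of $|e_j(I)|$ over their children $I\in\calP_j$. Hence $\|\Delta_j\|_{\calA_k}\le4\zeta_j$. The same argument with \eqref{eq:mass} gives $\|\flatten{p}{\calP_s}-p\|_{\calA_k}\le32\cdot2^{-s}\le32\eps$. Since $\sum_j\zeta_j=O(\eps)$, the lemma follows.
\end{proof}

The rest of the argument follows the analysis of merging in~\cite[Section 4.1]{ADLS17}. We include it because $g$ is not an empirical distribution.

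\begin{proof}[Proof of part 2 of Theorem~\ref{thm:main}]
Assume the conclusion of Lemma~\ref{lem:summary}. Let $q$ be any $k$-flat distribution and put
\[
\tau=\|g-q\|_{\calA_{5t}}\le\|p-q\|_1+O(\eps).
\]
We claim that every interval $J$ of the final partition $\calR$ has $\err(J)\le2\tau/(t-k)$. If $J\in\calP_s$ then $\err(J)=0$. Otherwise, in the round that created $J$ there were $t$ disjoint unions $J'$ with $\err(J')\ge\err(J)$, and $q$ is constant on at least $t-k$ of them. On such a $J'$ we may replace $g$ by $g-q$ in the definition of $\err$. Thus $\err(J')\le|(g-q)(I')|+|(g-q)(J')|$ for some interval $I'\subseteq J'$. Summing over these $J'$ proves the claim.

The common refinement of $\calR$ and the partition of $q$ has at most $5t$ intervals $I$, and $h_0-q$ is constant on each. At most $2k$ of them are not members of $\calR$, and $(h_0-g)(I)=0$ for all the others. Therefore
\[
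\|h_0-q\|_1\le\sum_I|(g-q)(I)|+\sum_I|(h_0-g)(I)|\le\tau+2k\cdot\frac{2\tau}{t-k}\le(1+\rho)\tau .
\]
It follows that $\|h_0-p\|_1\le(2+\rho)\|p-q\|_1+O(\eps)$. Finally $\int h_0=\int g=1$, so $h\le(h_0)_+$ and
\[
\|h-p\|_1=2\int(h-p)_+\le2\int(h_0-p)_+=\|h_0-p\|_1 .
\]
Taking the infimum over $q$ completes the proof.
\end{proof}

\section{Lower bounds on running time}\label{sec:lower}

We now prove the following strengthening of part~1 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that for all $k\ge2$, $0<\eps\le\eps_0$ and $0<\beta\le1/3$ there is a finite family of $k$-flat distributions, all flat on the same partition, with the following property. If a randomized algebraic computation tree outputs, for every $p$ in the family and with probability at least $1-\beta$, a histogram $h$ with $\dtv(h,p)\le\eps$, then its depth is at least $c\,n\log k$.
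\end{theorem}

Section~\ref{sec:family} describes the family and states the simulation theorem. Section~\ref{sec:simulation} proves that theorem, and Section~\ref{sec:finish} derives the time bounds from it.

\subsection{The hard distributions}\label{sec:family}

Fix an integer $K\ge2$ and a number $0<\delta<1/(2K)$. The set of \emph{labels} is $\calL=\{0,\dots,K-1\}\times\{1,\dots,K\}$. The label $j=(a,b)$ has \emph{position} $a$ and \emph{scale} $b$, and it defines the map
\[
\varphi_j(w)=\frac aK+\delta^bw .
\]
The $K^2$ \emph{blocks} $\varphi_j([1,2])$ are disjoint subintervals of $[0,1)$. Let $f_+$ and $f_-$ be two densities on $[1,2]$, and let $\theta\in\{+,-\}^{\calL}$. A draw from $p_\theta$ is generated as follows.
\begin{enumerate}
\item Choose a label $j\in\calL$ uniformly.
\item Choose an \emph{offset} $w$ from $f_{\theta_j}$, and output $\varphi_j(w)$.
\end{enumerate}
For $T$ draws we write $y\in\calL^T$ for the labels and $u\in[1,2]^T$ for the offsets. The draws are then $x(y,u)=(\varphi_{y_i}(u_i))_{i\le T}$. The labels carry no information about $\theta$.

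A \emph{reader} is a randomized procedure, with unlimited computing power, that is given $y$ and may inspect coordinates of $u$ adaptively, one at a time. We will show that a tree can be replaced by a reader that inspects few offsets.

\begin{theorem}[Simulation]\label{thm:sim}
There is an absolute constant $C$ such that the following holds. Let $T,D\ge1$ be integers, let $B\ge2$, and let $\delta\le B^{-22TD}/K$. For every division-free tree of depth at most $T$ and path degree at most $D$ there is a reader with two properties.
\begin{enumerate}
\item It never inspects more than $CT/\log K$ offsets.
\item Suppose that $y$ is uniform on $\calL^T$ and that the conditional density of $u$ given $y$ is at most $B^T$. Then with probability at least $1-2^{1-T}$ the reader names the leaf that the tree reaches on $x(y,u)$.
\end{enumerate}
\end{theorem}

As an example, consider a test of the sign of $x_1+\dots+x_T-c$. It involves every draw. Once the labels are known, however, its outcome is essentially determined by the offsets in the widest blocks, which form a $1/K$ fraction of the total. The theorem says that no choice of tests can make more than $O(T/\log K)$ offsets matter.

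\subsection{Proof of the simulation theorem}\label{sec:simulation}

Set
\[
\gamma=(8B)^{-T},\qquad M=(64T^3/\gamma)^D .
\]
Since $64T^3\le64^T$, we have $M\le(512B)^{TD}\le B^{10TD}$, and hence
\begin{equation}\label{eq:sep}
M^2<1/\delta .
\end{equation}
For a nonzero polynomial $P$ and labels $y$, write $P^y(u)=P(x(y,u))$. This is a nonzero polynomial in $u$ of the same degree as $P$.

\begin{definition}
Let $Q$ be a nonzero polynomial in $T$ variables. Let $E_i(Q)$ be the set of $u\in[1,2]^T$ such that $Q$ vanishes at some point of $[1,2]^T$ that agrees with $u$ outside coordinate $i$. Coordinate $i$ is \emph{active} for $Q$ if the (compact) set $E_i(Q)$ has volume at least $\gamma$. We write $\Act(Q)$ for the set of active coordinates.
\end{definition}

Note that $\Act(Q)\subseteq\Act(Q')$ whenever $Q$ divides $Q'$. Our first lemma says that inactive coordinates can be ignored.

\begin{lemma}\label{lem:junta}
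Let $u,u'$ be independent and uniform on $[1,2]^T$. Let $u''$ agree with $u$ on $\Act(Q)$ and with $u'$ elsewhere. Then $Q(u)$ and $Q(u'')$ have different signs with probability at most $T\gamma$.
\end{lemma}
\begin{proof}
Pass from $u$ to $u''$ by changing one inactive coordinate at a time. Every intermediate point is uniform on the cube. If the sign changes when coordinate $i$ is replaced, then by the intermediate value theorem the current point lies in $E_i(Q)$. This has probability less than $\gamma$.
\end{proof}

The second lemma says that active coordinates have logarithmic derivatives of moderate size, all at the same point.

\begin{lemma}\label{lem:logder}
Let $Q\ne0$ have degree at most $D$, and let $u$ be uniform on $[1,2]^T$. With probability at least $1/2$ we have $Q(u)\ne0$ and
\[
\frac1M\le\Big|\frac{\partial_iQ(u)}{Q(u)}\Big|\le M\qquad\text{for all }i\in\Act(Q).
\]
\end{lemma}
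\begin{proof}
Normalize so that $\|Q\|_\infty=1$, and let $i$ be active. By the mean value theorem, $|Q|\le\|\partial_iQ\|_\infty$ on $E_i(Q)$. Fact~\ref{fact:remez} therefore gives
\[
(\gamma/4T)^D\le\|\partial_iQ\|_\infty\le2D^2 .
\]
The same fact shows that for any nonzero $G$ of degree at most $D$, the set where $|G|<(16T^2)^{-D}\|G\|_\infty$ has volume at most $1/(4T)$. Apply this to $Q$ and to $\partial_iQ$ for each active $i$. These are at most $2T$ polynomials. So outside a set of volume at most $1/2$, every ratio in the statement is at least $(16T^2)^{-D}(\gamma/4T)^D=1/M$ and at most $2D^2(16T^2)^D\le M$.
\end{proof}

The third lemma is the heart of the proof, and the only place where circuit size matters.

\begin{lemma}\label{lem:count}
Let $P\ne0$ have degree at most $D$ and a circuit of size at most $T+1$. Let $S\subseteq[T]$ have size $m\ge1$, and let $y$ be uniform on $\calL^T$. Then
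\[
\Pr_y\big[S\subseteq\Act(P^y)\big]\le2^{O(T)}K^{-m},
\]
where the implicit constant is absolute.
\end{lemma}
\begin{proof}
Write $y_i=(a_i,b_i)$. Let $u$ be uniform on $[1,2]^T$ and independent of $y$, and put $x=x(y,u)$. Let $\mathcal E$ be the event that $P(x)\ne0$ and
\begin{equation}\label{eq:reveal}
\delta^{-2b_i+1}<\Big(\frac{\partial_iP(x)}{P(x)}\Big)^2<\delta^{-2b_i-1}\qquad\text{for all }i\in S .
\end{equation}
The chain rule gives $\partial_iP^y(u)=\delta^{b_i}\partial_iP(x)$. So Lemma~\ref{lem:logder} and \eqref{eq:sep} imply that
\[
\Pr_y\big[S\subseteq\Act(P^y)\big]\le2\Pr_{y,u}[\mathcal E].
\]

To bound $\Pr[\mathcal E]$, condition on $(y_i,u_i)$ for all $i\notin S$. The corresponding draws become constants, and $y_S$ remains uniform on a set of size $K^{2m}$. Consider the following $2mK$ polynomials in the $m$ variables $x_S$:
\[
F_{i,a}=x_i-\frac aK,\qquad G_{i,b}=(\partial_iP)^2-\delta^{-2b-1}P^2\qquad(i\in S,\ 0\le a<K,\ 1\le b\le K).
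\]
At the point $x$, the polynomial $F_{i,a}$ is positive for $a\le a_i$ and negative for $a>a_i$. If $\mathcal E$ holds, then by \eqref{eq:reveal} the polynomial $G_{i,b}$ is positive for $b<b_i$ and negative for $b\ge b_i$. Hence on $\mathcal E$ these polynomials have a strict sign pattern at $x$, and this pattern determines $y_S$.

By Fact~\ref{fact:bs}, one circuit of size $L=O(T)$ in the inputs $x_S$ computes $P$ and all the $\partial_iP$. Our $2mK$ polynomials have degree at most $2$ in its inputs and gate values. By Lemma~\ref{lem:signs}, the number of values of $y_S$ for which $\mathcal E$ can occur is therefore at most $3^{m+L}(2eK)^m$. Since $m\le T$, we conclude that
\[
\Pr[\mathcal E]\le\frac{3^{m+L}(2eK)^m}{K^{2m}}\le2^{O(T)}K^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $m=\lceil CT/\log K\rceil$. Call $y$ \emph{bad} if $|\Act(P_\pi^y)|\ge m$ for some root-to-leaf path $\pi$. There are at most $2^T$ paths and at most $2^T$ subsets of $[T]$ of size $m$. By Lemma~\ref{lem:count}, $y$ is bad with probability at most $2^{O(T)}K^{-m}$. This is at most $2^{-T}$ when $C$ is a large enough absolute constant.

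If $y$ is bad, the reader names an arbitrary leaf. Otherwise it chooses $u'$ uniformly from $[1,2]^T$ and walks down from the root. At a test $v$ it inspects the offsets in $\Act(P_v^y)$ and takes the other coordinates from $u'$. It then branches on the sign of $P_v^y$ at the resulting point, where the value is almost surely nonzero.

If the walk follows the path $\pi$, then every inspected coordinate lies in $\Act(P_\pi^y)$, because $P_v^y$ divides $P_\pi^y$. So at most $m-1\le CT/\log K$ offsets are inspected.

Now fix a $y$ that is not bad. If $u$ were uniform, then by Lemma~\ref{lem:junta} the probability that the reader's rule gives the wrong sign at some test of the tree would be at most $2^TT\gamma$. For a density bounded by $B^T$, it is at most $B^T2^TT\gamma=T4^{-T}\le2^{-T}$. Adding the probability that $y$ is bad proves the theorem.
\end{proof}

\subsection{From readers to time bounds}\label{sec:finish}

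Readers obey the usual statistical lower bounds. The next proposition transfers those bounds to trees. It assumes nothing about the form of the hypothesis, but it charges for evaluating the hypothesis at a few points. Some such charge is unavoidable, since the raw sample is an implicit description of any estimator.

\begin{proposition}\label{prop:general}
Let $0<\beta\le1/3$ and $R=K^2+\lceil3\ln(1/\beta)\rceil$. Let $f_+,f_-$ be densities on $[1,2]$, bounded by $B\ge2$, such that
\[
\eta:=\dtv(f_+,f_-)\ge40\eps,\qquad\KL(f_+\|f_-)\le\kappa,\qquad\KL(f_-\|f_+)\le\kappa
\]
(divergences are in nats). Suppose that for every $\theta$, a randomized tree with draws from $p_\theta$ constructs a density $h$ that satisfies $\dtv(h,p_\theta)\le\eps$ with probability at least $1-\beta$. Suppose also that constructing $h$, and then evaluating it at any $R$ points given in sorted order, takes total depth at most $T$. If $\delta$ is below a threshold that depends only on $K$, $B$ and an upper bound for $T+R$, then
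\[
T+R=\Omega\Big(\frac{R\log K}{\kappa}\Big),
\]
where the implicit constant is absolute.
\end{proposition}
\begin{proof}
For $j=(a,b)$ and $w\in[1,2]$ put $h_j(w)=K^2\delta^bh(\varphi_j(w))$. A change of variables in each block gives
\[
\frac1{K^2}\sum_{j\in\calL}\|h_j-f_{\theta_j}\|_1\le\|h-p_\theta\|_1 .
\]
To \emph{probe} block $j$, choose $w$ from the density $|f_+-f_-|/(2\eta)$ and vote for a sign $\sigma$ that minimizes $|h_j(w)-f_\sigma(w)|$. If the vote differs from $\theta_j$, then $|h_j(w)-f_{\theta_j}(w)|\ge|f_+(w)-f_-(w)|/2$. So the vote is wrong with probability at most $\|h_j-f_{\theta_j}\|_1/\eta$. When $\dtv(h,p_\theta)\le\eps$, the average of this bound over $j$ is at most $2\eps/\eta\le1/20$.

The probe points do not depend on the draws. Once the random choices are fixed, these points, their order and the values $f_\pm(w)$ are constants of the tree. Hence running the learner and making at most $R$ probes is a randomized division-free tree of depth at most $T'=O(T+R)$ whose leaf determines all the votes. We take $T'\ge R$, so that $2^{1-T'}\le\min\{\beta,1/100\}$. We require that $\delta\le B^{-22T'D}/K$, where $D=2^{T'}$. By Theorem~\ref{thm:sim}, each such tree is simulated by a reader that inspects at most $m=CT'/\log K$ offsets. It remains to show that $\kappa m=\Omega(R)$.

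For a given reader, let $\Pi_\theta$ be the joint law under $p_\theta$ of the labels, its coins and the offsets that it inspects. Let $N_j$ be the number of inspected offsets with label $j$, so that $\sum_jN_j\le m$. The chain rule for divergence gives
\begin{equation}\label{eq:chain}
\KL(\Pi_\theta\|\Pi_{\theta'})\le\kappa\sum_{j:\,\theta_j\ne\theta'_j}\E_\theta[N_j].
\end{equation}

\smallskip
\noindent{\bf Dependence on $K$.}
We use Assouad's argument. Let $\theta$ be uniform, and probe each block once. The expected fraction of wrong votes is at most $1/3+1/20$. Fix the random choices of the tree so that this remains true. The corresponding reader has an expected fraction of wrong votes of at most $1/3+1/20+1/100<2/5$. Let $\theta^j$ be $\theta$ with coordinate $j$ flipped, where $j$ is uniform. By Pinsker's inequality, Jensen's inequality and \eqref{eq:chain}, the same expectation is at least
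\[
\frac12\Big(1-\E_{\theta,j}\,\dtv(\Pi_\theta,\Pi_{\theta^j})\Big)\ge\frac12\Big(1-\sqrt{\frac{\kappa m}{2K^2}}\Big).
\]
Hence $\kappa m\ge2K^2/25$. If $\beta>1/144$, then $R=O(K^2)$ and we are done.

\smallskip
\noindent{\bf Dependence on $\beta$.}
Suppose that $\beta\le1/144$, and let $\theta$ be all $+$ or all $-$ with equal probability. Probe $\lceil3\ln(1/\beta)\rceil$ independent uniformly random blocks and take the majority vote. By Hoeffding's inequality, the majority is wrong with probability at most $\beta$ when the learner succeeds, and so with probability at most $2\beta$ overall. After fixing the random choices, we obtain a reader that is wrong with probability at most $3\beta$. The Bretagnolle--Huber inequality (see~\cite[Theorem 14.2]{LS20}) says that the two error probabilities of any test between laws $\Pi$ and $\Pi'$ sum to at least $\frac12e^{-\KL(\Pi\|\Pi')}$. With \eqref{eq:chain} this gives $6\beta\ge\frac12e^{-\kappa m}$, so
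\[
\kappa m\ge\ln\frac1{12\beta}\ge\frac12\ln\frac1\beta .
\]
Together, the two bounds give $\kappa m=\Omega(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $2\le k\le12$, use the two $2$-flat distributions that give $[0,1/2)$ mass $1/2\pm2\eps$. Telling them apart requires $\Omega(\log(1/\beta)/\eps^2)=\Omega(n\log k)$ draws.

For $k\ge13$, let $K=\lfloor\sqrt{(k-1)/3}\rfloor\ge2$ and $\eta=40\eps\le1/2$. Define
\[
f_\pm(w)=\begin{cases}1\pm\eta&\text{if }1\le w<3/2,\\1\mp\eta&\text{if }3/2\le w\le2.\end{cases}
\]
Every $p_\theta$ is flat on the same $3K^2+1\le k$ intervals, namely the half-blocks and the gaps around the blocks. We have $\dtv(f_+,f_-)=\eta$ and may take $B=2$. Both divergences equal $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$.

A learner of depth $T$ writes at most $T$ breakpoints, in sorted order. One merge of two sorted lists evaluates its hypothesis at $R$ sorted points, in $O(T+R)$ steps. Choose $\delta$ small enough for Proposition~\ref{prop:general} to apply to all learners of depth at most $n\log k$. This choice depends only on $k,\eps,\beta$. For any such learner the proposition gives $T+R=\Omega(R\log(K)/\eps^2)$. If $\eps_0$ is small enough, the term $R$ on the left can be absorbed. Since $R=\Theta(k+\log(1/\beta))$ and $\log K=\Theta(\log k)$, we obtain $T=\Omega(n\log k)$.
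\end{proof}

The bound $D=2^{T'}$ is used only in choosing $\delta$. Suppose that, once denominators are cleared, every polynomial that the learner tests or outputs has degree at most $d$. Then we may take $D=O(dT')$, and the endpoints of the bins are rationals with $\mathrm{poly}(d,n)$ bits.

We finish with the two applications mentioned in the Introduction.

\begin{corollary}\label{cor:test}
For $k\ge13$ and $0<\eta\le1/2$ there are two $k$-flat distributions at total variation distance $\eta$ such that every randomized tree that distinguishes them with error probability at most $1/100$ has depth $\Omega(\log(k)/\eta^2)$, although $O(1/\eta^2)$ draws suffice.
\end{corollary}
\begin{proof}
Take $K$ and $f_\pm$ as above, and let $\theta$ be all $+$ or all $-$. Choose $\delta$ small enough for trees of depth $O(\log(k)/\eta^2)$. Given a test of depth $1\le T\le\log(k)/\eta^2$, fix its random choices, remove divisions, and apply Theorem~\ref{thm:sim} with a depth bound $T'=O(T)$ that is at least $8$. The resulting reader inspects $m=O(T/\log k)$ offsets, and its two error probabilities sum to at most $1/25$. By \eqref{eq:chain} and the Bretagnolle--Huber inequality, $3\eta^2m\ge2$. For the last assertion, count the draws that fall in left halves of blocks.
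\end{proof}

\begin{corollary}\label{cor:gauss}
Let $k\ge4$, and let $\eps$ be at most a sufficiently small absolute constant. Suppose that a randomized tree learns every mixture of $k$ univariate Gaussians to total variation distance $\eps$ with probability at least $9/10$. Suppose that its hypothesis is a piecewise polynomial density of degree at most $1/\eps$, with the pieces listed from left to right. Then its depth is $\Omega((k/\eps^2)\log k)$.
\end{corollary}
\begin{proof}
Let $T$ be the depth, $K=\lfloor\sqrt k\rfloor$ and $\mu=200\eps\le1$. Let $f_\pm$ be the Gaussian $N(3/2\pm\mu\sigma,\sigma^2)$ conditioned on $[1,2]$. As $\sigma\to0$, the mass removed by the conditioning tends to zero and both divergences tend to $2\mu^2$. Also $\dtv(f_+,f_-)$ tends to $\Pr[|N(0,1)|\le\mu]\ge\mu/2$. Fix $\sigma$ so small that the removed mass is at most $\min\{\eps,1/(10T)\}$, the divergences are at most $3\mu^2$, and the distance is at least $80\eps$.

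For every $\delta$ and $\theta$, the distribution $p_\theta$ is then within $\min\{\eps,1/(10T)\}$ of a mixture of $K^2\le k$ Gaussians. The tree takes at most $T$ draws, so it learns $p_\theta$ to distance $2\eps$ with probability at least $2/3$. Its hypothesis can be evaluated at $R$ sorted points in $O(T+R/\eps)$ steps. Apply Proposition~\ref{prop:general} with accuracy $2\eps$, $\beta=1/3$ and $\delta$ sufficiently small. This gives $T+R/\eps=\Omega(R\log(K)/\eps^2)$ with $R=\Theta(k)$, and for small $\eps$ the term $R/\eps$ can be absorbed.
\end{proof}

\end{document}
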